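# Trading Linear Measurements for Binary Measurements in Hybrid Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering every $s$-sparse vector in $\mathbb R^n$ takes $2s$ linear measurements. Hybrid compressed sensing (CS) supplements the linear measurements with binary ones, and we ask how many binary measurements can replace the linear measurements that are left out. No finite number suffices when there are $m_r<s$ linear measurements. For $s\le m_r<2s$ and $n\ge\max(s^2,4s)$, we prove that the answer is
$$\frac{s\,(2s-m_r)}{m_r-s+1}\,\log n$$
up to a factor $O(\log 2s)$, and up to a constant factor when $m_r\ge(1+\epsilon)s$. In the latter range, each missing linear measurement therefore costs $\Theta(\log n)$ bits, regardless of the sparsity. The upper bound is attained in polynomial time by two algorithms. The first either recovers the signal from the linear measurements or certifies that many of its entries have comparable magnitudes. The second uses this property to decode the binary measurements. We also show that Gaussian binary measurements can replace exactly one linear measurement, and that for uniformly stable recovery, binary measurements can halve the required order of the null space property but can do no more.

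## I. Introduction

Many acquisition systems can compare a quantity with zero much more cheaply than they can record its value. It is therefore useful to know how much of the work of precise measurements can be handed over to comparisons.

In the traditional CS, a signal $x\in\mathbb R^n$ with at most $s$ nonzero entries is observed through linear measurements
$$y_r=A_rx\in\mathbb R^{m_r}.$$
When $n\ge 2s$, recovering all such signals is possible with $m_r=2s$ and impossible with fewer measurements [2].

In the one-bit CS [4], the observations are binary measurements
$$y_o=\operatorname{sign}(A_ox)\in\{\pm1\}^{m_o},$$
where $\operatorname{sign}(0)=+1$. These cannot distinguish $x$ from $2x$, so they never give exact recovery on their own.

In the hybrid CS of Tai, Hsieh, and Lu [1], both $y_r$ and $y_o$ are available. Their first experiment compares $2s$ linear measurements with $\lceil1.5s\rceil$ linear measurements accompanied by binary ones. This raises a basic question: *if some of the $2s$ linear measurements are removed, can binary measurements restore the exact recovery of every $s$-sparse signal, and how many are needed?*

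We call the pair $(A_r,A_o)$ **exact** if $x\mapsto(y_r,y_o)$ is injective on the $s$-sparse vectors. Both matrices are fixed in advance. Let $M(n,s,m_r)$ be the least $m_o$ for which an exact pair exists. If $m_r<s$, then $\ker A_r$ contains a nonzero $s$-sparse vector $z$, and $z$ and $2z$ have the same measurements. If $m_r\ge2s$, then $M=0$. In this study, we address the whole range in between.

### A. Related Works

We review the relevant results for the traditional CS, the one-bit CS, and their combinations in turn.

For the traditional CS, Prony's method decodes $2s$ Vandermonde measurements efficiently. It needs fewer measurements when part of the support is supplied as advice, which corresponds to Reed–Solomon decoding with erasures [5]. Stable recovery is governed by the null space property of order $2s$ [3].

For the one-bit CS, Acharya, Bhattacharyya, and Kamath [6] showed that uniform support recovery needs $\Omega(s^2\log n/\log s)$ measurements and that $O(s^2\log n)$ suffice. Matsumoto, Mazumdar, and Pal [7] reduced the number to $O(\epsilon^{-1}s\log(n/s))$ when $\epsilon s$ false and missed indices are allowed. Li and Mazumdar [8] obtained sublinear decoding time with an extra logarithmic factor.

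For combinations of measurement types, the guarantees of [1] concern a fixed signal and assume a restricted isometry of order $n$, which requires $m_r\ge n$. Mixed linear and binary data have also been used for saturation correction [9] and Bayesian estimation [10]. The closest question that we know is that of Akçakaya and Tarokh [11], who traded linear measurements against *magnitude-only* measurements. We have found no earlier study of $M(n,s,m_r)$.

The best bound that can be assembled from these works comes from passing the output of [6] or [7] to the decoder of [5]. It is
$$m_o=O\!\left(\frac{s^2}{m_r-s+1}\log\frac ns\right),$$
which never falls below order $s\log(n/s)$, even if only one linear measurement is missing. Our upper bound has the same order when $2s-m_r$ is proportional to $s$. As $m_r$ approaches $2s$, it improves on this by a factor of about $s/(2s-m_r)$. In particular, it allows $m_o<s$, where the binary measurements alone cannot even distinguish some $s$-sparse vectors from zero.

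### B. Contributions

This study makes three contributions.

- **Lower bounds for exact recovery**: We prove lower bounds on $m_o$ that hold for all real matrices $A_r$ and $A_o$.
- **Algorithms that attain the trade-off**: We construct exact pairs with a polynomial-time decoder. For $n\ge\max(s^2,4s)$, the two sides give the table below.
- **Limits for Gaussian matrices and noise**: We determine how many linear measurements a Gaussian $A_o$ can replace, and we characterize the matrices $A_r$ that binary measurements can complete to a stable system.

| Linear measurements $m_r$ | Binary measurements $M(n,s,m_r)$ |
|---|---|
| less than $s$ | no finite number suffices |
| $s$ | $s^2\log n$, up to a factor $O(\log 2s)$ |
| $\lceil1.5s\rceil$, $s\ge2$ | $\Theta(s\log(n/s))$ |
| $2s-d$, $1\le d\le s/2$ | $\Theta(d\log n)$ |
| $2s-1$ | between $\log_2(n/2s)$ and $\lceil\log_2n\rceil+1$ |
| $2s$ | $0$ |

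### C. Organizations

Sec. II collects the notations and known tools. Sec. III gives the lower bounds, and Sec. IV presents the algorithms and the resulting trade-off. Sec. V treats Gaussian matrices and noise, and Sec. VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notations

We write $[n]=\{1,\dots,n\}$, $\Sigma_{n,s}$ for the set of $s$-sparse vectors in $\mathbb R^n$, and $e_j$ for the $j$th unit vector. The vector $v_I$ agrees with $v$ on $I$ and is zero elsewhere. The $i$th row of $A_o$ is $a_i$. A row *meets* a set $I$ if it has a nonzero entry in $I$, and otherwise it *avoids* $I$. The support of the signal $x$ is denoted by $S$. The letters $C$ and $c$ denote positive absolute constants.

We assume $n\ge2s$ throughout. Except in Sec. V, we also assume $s\le m_r<2s$. In this range we set
$$d=2s-m_r,\qquad t=m_r-s,\qquad \Phi=\frac{sd}{t+1}.$$
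Thus $d\ge1$ is the number of missing linear measurements, and $d+t=s$.

### B. Vandermonde Measurements

Our algorithms use the matrix
$$[A_r]_{ij}=j^{\,i},\qquad 0\le i<m_r,\quad j\in[n].\tag{1}$$
Any $m_r$ of its columns are linearly independent. For a polynomial $q(\tau)$, define $\Lambda(q)=\sum_jq(j)x_j$. This number can be computed from $y_r$ whenever $\deg q<m_r$.

Suppose that $q$ vanishes on a set $E\subseteq[n]$, and let $l\in S\setminus E$. The polynomial $g_l(\tau)=\prod_{h\in S\setminus(E\cup\{l\})}(\tau-h)$ has degree $|S\setminus E|-1$ and satisfies
$$\Lambda(g_lq)=g_l(l)\,q(l)\,x_l,\qquad |g_l(l)|\ge1.\tag{2}$$

*Lemma 1 (Prony's method with advice [5]): Let $A_r$ be as in (1). Given $y_r$ and a set $E\subseteq[n]$ with*
$$|E|+2|S\setminus E|\le m_r,\tag{3}$$
*one can compute $x$ in polynomial time.*

*Proof:* Put $k=\lfloor(m_r-|E|)/2\rfloor\ge|S\setminus E|$. Solve a linear system for a nonzero $q$ of degree at most $|E|+k$ that vanishes on $E$ and has $\Lambda(\tau^iq)=0$ for $0\le i<k$. One solution is $\prod_{l\in S\cup E}(\tau-l)$. By (2), every solution vanishes on $S$. Since $q$ has at most $m_r$ roots, $x$ is the unique solution of $A_rx=y_r$ supported on them. ∎

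### C. List-Disjunct Matrices

*Definition 1 (List-disjunct matrix [12], [13]): A matrix is $(k,\ell)$-list-disjunct if, for all disjoint sets $W,U\subseteq[n]$ with $|W|=k$ and $|U|=\ell$, some row avoids $W$ and meets $U$.*

*Theorem 1 (Size of list-disjunct matrices [12]; see [7, Lemma 2.1]): If $k\ge2\ell$ and $n\ge k^2$, then a $(k,\ell)$-list-disjunct matrix with $n$ columns has at least*
$$c\,\frac{k^2/\ell}{\log(k^2/\ell)}\,\log\frac{n-k}{\ell}$$
*rows.*

### D. Null Space Property

*Definition 2 (Null space property [3]): The matrix $A_r$ has the null space property of order $s$ with constant $C_0$ if $\|v_I\|_1\le C_0\|v_{I^c}\|_1$ for all $v\in\ker A_r$ and all $|I|\le s$.*

*Theorem 2 (Size of matrices with the null space property [2, Sec. 11.1]): If $s\ge2$ and $A_r$ has this property, then $m_r\ge c_0\,s\log(en/s)$, where $c_0>0$ depends only on $C_0$.*

## III. Lower Bounds for Exact Recovery

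A binary measurement that meets a very large entry of the signal reveals nothing about the small entries. The following lemma expresses this observation, which also underlies the lower bound of [6].

*Lemma 2 (Masking): For any $W\subseteq[n]$ and $v,v'\in\mathbb R^n$, there is a vector $w$ supported in $W$ such that*
$$\operatorname{sign}\langle a_i,w+v\rangle=\operatorname{sign}\langle a_i,w+v'\rangle$$
*for every row $a_i$ that meets $W$.*

*Proof:* Finitely many proper subspaces cannot cover $\mathbb R^W$. Hence some vector supported in $W$ is orthogonal to none of these rows. Take $w$ to be a large multiple of it. ∎

In the hybrid CS, the masked perturbation must also lie in $\ker A_r$. This leaves exactly $d-1$ entries available for masking.

*Theorem 3 (Necessary conditions for exact recovery): If $(A_r,A_o)$ is exact, then $A_o$ is $(d-1,\,2t+2)$-list-disjunct, and*
$$m_o\ge\max(d-1,1)\,\log_2\frac{n}{2s}.\tag{4}$$

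*Proof:* See Appendix A. ∎

The case $d=1$ of (4) needs a separate argument, since no entries are then available for masking. We use the linear form of the van Kampen–Flores argument [15].

## IV. Proposed Algorithms for Exact Recovery

Theorem 3 suggests that the binary measurements must cope with $d-1$ entries of uncontrolled magnitude. In this section, we show that there is no further obstruction. Set
$$K=n^{4s},\qquad \Gamma=K^4.$$

*Definition 3 (Flat signal): A signal $x\in\Sigma_{n,s}$ is flat if there is a set $G\subseteq S$ with $|G|=t+1$ and $\max_{j\in G}|x_j|\le\Gamma\min_{j\in G}|x_j|$.*

A flat signal has at most $s-(t+1)=d-1$ nonzero entries outside $G$. The first algorithm recovers every signal that is not flat, and the second recovers every signal that is.

### A. Greedy Peeling with Flatness Detection

Algorithm 1 uses only the linear measurements (1). It maintains a set $E$ of detected indices. When $|E|<s$, each $j\notin E$ receives the score
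$$\rho_j=\min\Big\{\Big(\sum_{i=0}^{s-|E|-1}\Lambda(\tau^iq)^2\Big)^{1/2}:\ \deg q\le|E|+t,\ \ q|_E=0,\ \ q(j)=1\Big\}.\tag{5}$$
Every polynomial $\tau^iq$ in (5) has degree less than $m_r$. Thus (5) is a least-squares problem whose data come from $y_r$. It is a variant of Capon's spectral estimator [14].

> **Algorithm 1: Greedy Peeling with Flatness Detection**
>
> **Input:** $y_r$, $s$. **Initialization:** $E=\varnothing$. **Repeat:**
>
> (Step 1) *Termination check:* If some $\hat x$ supported in $E$ satisfies $A_r\hat x=y_r$, return $\hat x$.
>
> (Step 2) *Flatness detection:* Compute $\rho_j$ for all $j\notin E$. If $\max_j\rho_j\le K^2\min_j\rho_j$, return "flat".
>
> (Step 3) *Support augmentation:* Add to $E$ an index that maximizes $\rho_j$.

*Theorem 4 (Recovery or flatness with Algorithm 1): For every $x\in\Sigma_{n,s}$, Algorithm 1 stops within $s+1$ iterations. Either it returns $x$, or it returns "flat" and $x$ is flat.*

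*Proof:* See Appendix B. ∎

Although $A_r$ is not injective on $\Sigma_{n,s}$, Algorithm 1 never returns a wrong signal.

### B. Support Completion via Violation Counting

Let $p=1/(100d)$. Draw independent entries $b_{ij}$ that equal $+1$ or $-1$ with probability $p/2$ each and equal $0$ otherwise. Define
$$[A_o]_{ij}=b_{ij}\,(\Gamma+1)^j.\tag{6}$$
Geometric weights were used in [7] to prevent cancellations for signals of bounded dynamic range. Here they make a single entry determine the sign.

Indeed, let $x$ be flat, and suppose that row $i$ avoids $S\setminus G$ and meets $G$. Let $j$ be the largest index in $G$ with $b_{ij}\ne0$. Since $\Gamma\sum_{1\le l<j}(\Gamma+1)^l<(\Gamma+1)^j$, the $j$th term of $\langle a_i,x\rangle$ outweighs all the others together. Therefore,
$$[y_o]_i=b_{ij}\operatorname{sign}(x_j).\tag{7}$$

Algorithm 2 applies the binary inequality checking of [1] to the vectors $\pm e_j$. It does not try to find the whole support. By Lemma 1, it is enough to select $d$ more true indices than false ones.

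> **Algorithm 2: Support Completion via Violation Counting**
>
> **Input:** $A_o$, $y_r$, $y_o$, $s$.
>
> (Step 1) *Violation counting:* For $j\in[n]$ and $\sigma\in\{\pm1\}$, compute $V_j(\sigma)=|\{i:[y_o]_i\langle a_i,\sigma e_j\rangle<0\}|$.
>
> (Step 2) *Candidate selection:* Set $E=\{j:\min_\sigma V_j(\sigma)\le pm_o/8\}$.
>
> (Step 3) *Support completion:* Return the vector computed from $y_r$ and $E$ by Lemma 1.

*Theorem 5 (Recovery of flat signals with Algorithm 2): Suppose that $m_o\ge C\,\Phi\log(en/d)$. With probability at least $1-2\exp(-c\,m_o(t+1)/s)>0$ over the choice of $A_o$, the following holds simultaneously for all flat $x\in\Sigma_{n,s}$: the set $E$ satisfies (3), and Algorithm 2 returns $x$.*

*Proof:* See Appendix C. ∎

The complete decoder runs Algorithm 1 and calls Algorithm 2 if the answer is "flat". It uses $O(ns^4+nm_o)$ arithmetic operations and comparisons. Both matrices have integer entries of polynomial bit length. Combining the decoder with Sec. III gives our main result.

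*Corollary 1 (Trade-off between linear and binary measurements): For all $n\ge2s$ and $s\le m_r<2s$,*
$$\max(d-1,1)\log_2\frac n{2s}\ \le\ M(n,s,m_r)\ \le\ C\,\Phi\log\frac{en}{d}.\tag{8}$$
*If $n\ge\max(s^2,4s)$, then*
$$c\,\frac{\Phi\log n}{\log 2s}\ \le\ M(n,s,m_r)\ \le\ C\,\Phi\log n,\tag{9}$$
*and $M(n,s,m_r)=\Theta(d\log n)$ whenever $m_r\ge(1+\epsilon)s$ for a fixed $\epsilon>0$. Moreover, $M(n,s,2s-1)\le\lceil\log_2n\rceil+1$. All the upper bounds are attained with polynomial-time decoding.*

*Proof:* Theorems 3–5 give (8). If $n\ge\max(s^2,4s)$, then $n/(2s)\ge\max(\sqrt n/2,\,2)\ge n^{1/4}$, so both logarithms in (8) are $\Theta(\log n)$. If $t\ge\epsilon s$, then $\Phi\le d/\epsilon$, which gives $M=\Theta(d\log n)$.

If $t+1>s/5$, then $\Phi<5d$, and (9) follows from (8). Otherwise, put $k=d-1\ge4s/5$ and $\ell=2t+2\le2s/5$. Then $k\ge2\ell$, $\Phi/4\le k^2/\ell\le s^2$, and $(n-k)/\ell\ge n/(2s)$. Theorems 1 and 3 give the lower bound in (9).

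Finally, let $d=1$, so that $G=S$ for every flat signal. In (6), take $b_{0j}=1$ in one row, and take $b_{ij}=(-1)^{\text{$i$th bit of }j-1}$ in $\lceil\log_2n\rceil$ further rows. By (7), the products $[y_o]_0[y_o]_i$ reveal the largest index $j^*$ in $S$. The set $E=\{j^*\}$ satisfies (3). ∎

## V. Gaussian Matrices and Noise

The experiments in [1] use Gaussian matrices and noisy signals. In this section, we examine both features for arbitrary $m_r$.

### A. Gaussian Matrices

*Corollary 2 (Gaussian binary measurements replace exactly one linear measurement): If some column of $A_o$ has no zero entry, then exactness requires $m_r\ge2s-1$, however large $m_o$ is. Conversely, independent standard Gaussian matrices with $m_r=2s-1$ form an exact pair with probability at least $1-\binom ns^2\,2^{-m_o}$.*

*Proof:* The case $m_r<s$ was excluded in Sec. I. If $s\le m_r\le2s-2$, choose a set $W$ of size $d-1\ge1$ that contains the given column. No row avoids $W$, which contradicts Theorem 3.

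For the converse, condition on $A_r$. Almost surely, any $2s-1$ of its columns are independent. Distinct $x,x'\in\Sigma_{n,s}$ with $A_rx=A_rx'$ then have disjoint supports of size $s$, and these supports determine the pair up to a common nonzero scalar. Since $x\perp x'$, each row of $A_o$ gives them strictly opposite signs with probability $1/2$. This event is unaffected by the common scalar. A union bound over the supports finishes the proof. ∎

Thus the Gaussian system with $m_r=\lceil1.5s\rceil$ and $s\ge4$ is never exact. This is consistent with the experiments in [1], which use random signals.

Only $A_o$ has to be redesigned to obtain exactness. Suppose that $s\le m_r<2s$ and that any $m_r$ columns of $A_r$ are independent. For $z\in\ker A_r$, any $m_r$ entries of $z$ are a linear function of the others. Hence there is a $\Gamma=\Gamma(A_r)\ge1$ such that the $m_r+1$ largest entries of every nonzero $z\in\ker A_r$ are within a factor $\Gamma$ of each other in magnitude.

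Use this $\Gamma$ in Definition 3 and in (6), and suppose that distinct $x,x'\in\Sigma_{n,s}$, with supports $S,S'$, have the same measurements. At least $t+1$ of those entries of $z=x-x'$ lie outside $S'$. So $x$ is flat, and by symmetry so is $x'$. The proof of (3) in Appendix C applies to any $\Gamma$, and it gives the same set $E$ for both signals. Then
$$|S\cup S'|\le|E|+|S\setminus E|+|S'\setminus E|\le m_r,$$
which forces $x=x'$. The upper bound in (8) therefore also holds for a Gaussian $A_r$, although we claim no efficient decoder in that case.

### B. Noise

As in [1], suppose that both kinds of measurements are taken of $\tilde x=x+u$. We call $(A_r,A_o)$ **$C_0$-stable** if some decoder achieves $\|\hat x-x\|_1\le C_0\|u\|_1$ for all $x\in\Sigma_{n,s}$ and all $u\in\mathbb R^n$. Without binary measurements, stability corresponds to the null space property of order $2s$ [3].

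*Theorem 6 (Binary measurements halve the order of the null space property): If $(A_r,A_o)$ is $C_0$-stable, then $A_r$ has the null space property of order $s$ with constant $C_0$. Conversely, if $A_r$ has this property, then some $A_o$ with $O(n^2)$ rows makes the pair $(2C_0+3)$-stable.*

*Proof:* See Appendix D. ∎

By Theorem 2, a stability constant independent of $n$ and $s\ge 2$ requires $m_r=\Omega(s\log(n/s))$, however many binary measurements are taken. The constructions of Sec. IV rely on exact arithmetic and are badly conditioned. Theorem 6 shows that no design with $m_r<2s$ has a bounded stability constant as $n/s\to\infty$.

## VI. Conclusions

In this study, we have determined the rate at which binary measurements replace linear ones in exact sparse recovery. For $n\ge\max(s^2,4s)$, the price is $\Theta(\log n)$ bits per missing linear measurement as long as $m_r\ge(1+\epsilon)s$. It rises to about $s\log n$ bits per missing measurement at $m_r=s$, and below that point no replacement is possible.

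Two logarithmic gaps remain. Near $m_r=s$, the bounds in (9) differ by a factor $\log 2s$, the same factor that separates the bounds for one-bit support recovery in [6]. When $s=n^{1-o(1)}$ and $d\ll s$, the bounds in (8) leave open whether the correct logarithm is $\log(n/s)$ or $\log(n/d)$. A further direction is to attain the rate $d\log n$ with entries of moderate size.

## Appendix A: Proof of Theorem 3

First, we prove that $A_o$ is list-disjunct. Suppose that $W$ and $U$ are disjoint, $|W|=d-1$, $|U|=2t+2$, and every row that avoids $W$ also avoids $U$. Since $|W\cup U|=m_r+1$, there is a nonzero $z\in\ker A_r$ supported in $W\cup U$. Split $U$ into sets $U_1$ and $U_2$ of size $t+1$, and put
$$x=w+z_W+z_{U_1},\qquad x'=w-z_{U_2}.$$
Here $w$ is given by Lemma 2 with $v=z_W+z_{U_1}$ and $v'=-z_{U_2}$.

Both vectors have at most $(d-1)+(t+1)=s$ nonzero entries. Since $x-x'=z$, they are distinct and have the same linear measurements. The rows that meet $W$ give them equal signs by Lemma 2, and the other rows are orthogonal to both. This contradicts exactness.

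Next, we apply the standard counting argument [13]. For $|W|=d-1$, let $N(W)$ be the set of rows that meet $W$. By the first part, at most $(d-1)+(2t+1)=m_r$ columns have all their nonzero entries in $N(W)$. Hence each set of rows equals $N(W)$ for at most $\binom{m_r}{d-1}$ sets $W$, and
$$2^{m_o}\ge\binom n{d-1}\Big/\binom{m_r}{d-1}\ge\Big(\frac n{2s}\Big)^{d-1}.$$

Finally, we prove that $2^{m_o}\ge n/(2s)$. Otherwise, there is a set $U$ of $2s+1$ indices on which $\operatorname{sign}(A_oe_j)$ is constant. On $U$, each row is then entirely nonnegative or entirely negative. Consequently, all nonzero nonnegative vectors supported in $U$ have the same binary measurements.

The vectors of $\ker A_r$ supported in $U$ form a space of dimension at least two. The median of their $2s+1$ entries is a continuous odd function on the unit sphere of this space. Since the sphere is connected, the median vanishes at some $z\ne0$.

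The positive and negative parts $z^+$ and $z^-$ are then $s$-sparse, and $A_rz^+=A_rz^-$. If both are nonzero, they are distinct and have the same measurements. If one of them is zero, then $z$ is $s$-sparse, and $z$ and $2z$ have the same measurements. Either case contradicts exactness. ∎

## Appendix B: Proof of Theorem 4

We show by induction that $E\subseteq S$. Given this inclusion, Step 1 succeeds exactly when $E=S$, and it then returns $x$, because the columns indexed by $S$ are independent. Assume therefore that $E\subsetneq S$, and put $k=|E|<s$. Note that $k+t\le2s-2$.

Let $\beta$ be the $(t+1)$th largest of the numbers $|x_l|$ with $l\notin E$, and put $\gamma_j=\max(|x_j|,\beta)$. We claim that
$$K^{-1}\gamma_j\le\rho_j\le K\gamma_j\qquad\text{for all }j\notin E.\tag{10}$$

For the upper bound, let $F$ index the $t$ largest magnitudes outside $E$, and take
$$q(\tau)=\prod_{l\in(E\cup F)\setminus\{j\}}\frac{\tau-l}{j-l}.$$
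This polynomial is feasible in (5), and $|q(l)x_l|\le n^{k+t}\gamma_j$ for every $l\in[n]$. Hence $|\Lambda(\tau^iq)|\le s\,n^{2s-2}\gamma_j$ for $i<s-k$. It follows that $\rho_j\le s^{3/2}n^{2s-2}\gamma_j\le K\gamma_j$.

For the lower bound, let $q$ attain the minimum in (5). The polynomial $g_l$ in (2) has degree at most $s-k-1$, and the absolute values of its coefficients sum to at most $(n+1)^{s-1}\le n^{2s-2}$. Therefore,
$$|q(l)x_l|\le n^{2s-2}\rho_j\tag{11}$$
for $l\in S\setminus E$. The inequality is trivial for all other $l\in[n]$. Taking $l=j$ gives $|x_j|\le K\rho_j$.

Now let $F'$ index the $t+1$ largest magnitudes outside $E$, and interpolate $q$ at the $k+t+1$ nodes $E\cup F'$. Each Lagrange basis polynomial has magnitude at most $n^{2s-2}$ at $j$. Since $q(j)=1$ and $q|_E=0$, some $l\in F'$ satisfies
$$|q(l)|\ge\frac{1}{(t+1)\,n^{2s-2}}\ge n^{1-2s}.$$
By (11), $\beta\le|x_l|\le n^{4s-3}\rho_j$. This proves (10).

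Suppose that the algorithm reaches Step 3 and selects $j$. By (10),
$$K\gamma_j\ge\rho_j>K^2\min_l\rho_l\ge K\beta.$$
Thus $|x_j|>\beta\ge0$ and $j\in S$. This completes the induction and shows that Step 3 is executed at most $s$ times.

Suppose instead that the algorithm returns "flat". Some index $l\notin E$ has $\gamma_l=\beta$, so (10) gives
$$0<\max_{j\notin E}|x_j|\le K\max_j\rho_j\le K^3\min_j\rho_j\le K^4\beta.$$
Hence $x$ is flat, with $G=F'$. ∎

## Appendix C: Proof of Theorem 5

Put $f=\lfloor\min(t,d)/2\rfloor+1$. Then
$$f\le d,\qquad 2(f-1)\le\min(t,d),\qquad pf\le0.01,\qquad pf\ge\frac{t+1}{200s}.$$
The last inequality follows from $f\ge(\min(t,d)+1)/2$ together with $d\le s$ and $t+1\le s$. We define two families of bad events. Each event involves only $O(d)$ columns, which is why the union bound costs $d\log(en/d)$ rather than $s\log(en/s)$.

**Collision events.** Fix $F\subseteq Q\subseteq[n]$ with $|F|=f$ and $|Q|\le3d$. If row $i$ has at least two nonzero entries in $Q$, let $X_i$ be its number of nonzero entries in $F$. Otherwise, let $X_i=0$. The bad event is $\sum_iX_i>pfm_o/8$.

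The number $2^{X_i}-1$ counts the nonempty sets $J\subseteq F$ such that row $i$ is nonzero throughout $J$ and at two or more indices of $Q$. Treating singletons and larger sets separately, we obtain
$$\mathbb E\,2^{X_i}\le1+fp\cdot3dp+\sum_{h\ge2}\frac{(fp)^h}{h!}\le1+0.04\,pf.$$
The rows are independent. By Markov's inequality, the bad event has probability at most
$$\exp\big((0.04-\tfrac18\ln2)\,pfm_o\big)\le\exp(-pfm_o/32).$$

**Agreement events.** Fix pairwise disjoint sets $W,H,F\subseteq[n]$ with
$$|W|\le d-1,\qquad |H|=\min(t+1,100d),\qquad |F|=f,$$
and fix signs $\sigma_j$ for $j\in H\cup F$. Call row $i$ *decided* if it avoids $W$ and, in the case $t+1>100d$, also meets $H$. Let $\eta_i=b_{ij}\sigma_j$ for the largest $j\in H$ with $b_{ij}\neq0$, and let $\eta_i=+1$ if there is no such $j$. Call row $i$ *refuting* if it is decided and $\sigma_jb_{ij}\eta_i=-1$ for some $j\in F$. The bad event is that at most $pfm_o/8$ rows are refuting.

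A row is decided with probability at least $0.99(1-e^{-1})>0.6$. Given its entries in $W\cup H$, a decided row is refuting with probability $1-(1-p/2)^f\ge0.49pf$. So each row is refuting with probability at least $pf/4$, independently of the others. By the Chernoff bound, the bad event has probability at most $\exp(-pfm_o/32)$.

**Union bound.** An event in either family is specified by giving one of at most five labels to each of at most $102d$ indices. The number of such labelings is
$$\sum_{h\le102d}\binom nh5^h\le\Big(\frac nd\Big)^{102d}\Big(1+\frac{5d}n\Big)^n\le\Big(\frac{en}d\Big)^{102d}.$$
Hence some bad event occurs with probability at most
$$2\Big(\frac{en}d\Big)^{102d}\exp\Big(-\frac{m_o(t+1)}{6400s}\Big).$$
For sufficiently large $C$, this is at most $2\exp(-m_o(t+1)/(12800s))<1$.

From now on, assume that no bad event occurs. Let $x$ be any flat signal, let $G$ be as in Definition 3, and put $W=S\setminus G$.

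**False indices.** Let $H$ consist of the $\min(t+1,100d)$ largest indices of $G$, and put $\sigma_j=\operatorname{sign}(x_j)$ for $j\in H$. Every decided row satisfies $[y_o]_i=\eta_i$. If the row meets $H$, this is (7). If it does not, then $H=G$, so the row avoids $S$ and both sides equal $+1$.

Suppose that $E\setminus S$ contains a set $F$ of $f$ indices. For $j\in F$, choose $\sigma_j$ with $V_j(\sigma_j)\le pm_o/8$. Every refuting row is counted in $\sum_{j\in F}V_j(\sigma_j)\le pfm_o/8$, so an agreement event occurs. This is a contradiction, and therefore
$$|E\setminus S|\le f-1.\tag{12}$$

**Missed indices.** Define sets $P\subseteq Q$ as follows.

- If $t+1\le2d$, let $P=Q=S$.
- If $t+1>2d$, let $P$ consist of the $2d$ largest indices of $G$, and let $Q=P\cup W$.

In both cases $|Q|\le3d$. If the only nonzero entry of row $i$ in $Q$ is at $j\in P$, then $[y_o]_i=b_{ij}\operatorname{sign}(x_j)$. This is immediate in the first case and follows from (7) in the second. Hence, for $j\in P$, the count $V_j(\operatorname{sign}x_j)$ includes only rows that are nonzero at $j$ and at another index of $Q$.

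If $P\setminus E$ contained a set $F$ of $f$ indices, we would have
$$\sum_iX_i\ge\sum_{j\in F}V_j(\operatorname{sign}x_j)>pfm_o/8,$$
which is a collision event. Therefore,
$$|P\setminus E|\le f-1.\tag{13}$$

**Completion.** In the first case, (12) and (13) give
$$|E|+2|S\setminus E|=|S|+|E\setminus S|+|S\setminus E|\le s+2(f-1)\le s+t=m_r.$$
In the second case, $|E\cap S|\ge2d-(f-1)$, and so
$$|E|+2|S\setminus E|=2|S|+|E\setminus S|-|E\cap S|\le2s-2d+2(f-1)\le2s-d=m_r.$$
Thus (3) holds, and Lemma 1 recovers $x$. ∎

## Appendix D: Proof of Theorem 6

Suppose that the pair is $C_0$-stable. Fix $v\in\ker A_r$, a set $I$ with $|I|\le s$, and $\epsilon>0$. Consider the two contaminated signals
$$\tilde x=w+\epsilon\,v_{I^c},\qquad \tilde x'=(w+v_I)+(1+\epsilon)\,v_{I^c}.$$
Here $w$ is supported in $I$ and is chosen by Lemma 2, so that the rows meeting $I$ give equal signs. The rows avoiding $I$ see positive multiples of the same vector $v_{I^c}$, so they also give equal signs. The linear measurements agree because $\tilde x'-\tilde x=v$.

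The decoder therefore returns the same estimate for the $s$-sparse signals $w$ and $w+v_I$. By the triangle inequality,
$$\|v_I\|_1\le C_0(1+2\epsilon)\|v_{I^c}\|_1.$$
Letting $\epsilon\to0$ gives the null space property.

Conversely, let $A_o$ have the rows $\pm e_j\pm e_l$ for all $j<l$. Their signs determine the order of the magnitudes $|\tilde x_j|$, and hence a set $I$ of $s$ largest entries of $\tilde x$. This set satisfies $\|\tilde x_{I^c}\|_1\le\|u\|_1$. Let $\hat x$ minimize $\|\hat x_{I^c}\|_1$ subject to $A_r\hat x=y_r$. Then $v=\hat x-\tilde x$ lies in $\ker A_r$, and $\|v_{I^c}\|_1\le2\|u\|_1$. Hence
$$\|\hat x-x\|_1\le(1+C_0)\|v_{I^c}\|_1+\|u\|_1\le(2C_0+3)\|u\|_1.\qquad∎$$

## References

[1] C.-L. Tai, S.-H. Hsieh, and C.-S. Lu, "Greedy algorithms for hybrid compressed sensing," arXiv:1908.06359, 2019.

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

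[3] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, pp. 211–231, 2009.

[4] P. T. Boufounos and R. G. Baraniuk, "1-bit compressive sensing," in *Proc. CISS*, 2008.

[5] M. A. Forbes and A. Shpilka, "On identity testing of tensors, low-rank recovery and compressed sensing," arXiv:1111.0663, 2011, Sec. 7.1.

[6] J. Acharya, A. Bhattacharyya, and P. Kamath, "Improved bounds for universal one-bit compressive sensing," arXiv:1705.00763, 2017.

[7] N. Matsumoto, A. Mazumdar, and S. Pal, "Improved support recovery in universal one-bit compressed sensing," arXiv:2210.16657, 2022.

[8] X. Li and A. Mazumdar, "Support recovery in one-bit compressed sensing with near-optimal measurements and sublinear time," arXiv:2511.10777, 2025.

[9] X. Huang, Y. Xia, L. Shi, Y. Huang, M. Yan, J. Hornegger, and A. Maier, "Mixed one-bit compressive sensing with applications to overexposure correction for CT reconstruction," arXiv:1701.00694, 2017.

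[10] I. Berman and T. Routtenberg, "Resource allocation and dithering of Bayesian parameter estimation using mixed-resolution data," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[11] M. Akçakaya and V. Tarokh, "Sparse signal recovery from a mixture of linear and magnitude-only measurements," *IEEE Signal Process. Lett.*, vol. 22, no. 9, pp. 1220–1223, 2015.

[12] H. Q. Ngo, E. Porat, and A. Rudra, "Efficiently decodable error-correcting list disjunct matrices and applications," in *Proc. ICALP*, 2011.

[13] A. G. D'yachkov and V. V. Rykov, "A survey of superimposed code theory," *Problems Control Inform. Theory*, vol. 12, pp. 229–242, 1983.

[14] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, no. 8, pp. 1408–1418, 1969.

[15] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.
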